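# A Query Complexity Dichotomy for Nonconvex Minimax Optimization with Block-Separable Dual Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothed minimax algorithms are analyzed under concavity, the Polyak-Łojasiewicz (PL) condition, or a similar assumption on the dual variable. We determine which dual assumptions can work at all for objectives $h(x)+\frac1K\sum_k g(c_k(x),y_k)$ with a fixed number $K\ge2$ of dual blocks. Here $g$ is a known, smooth, finite-dimensional family of dual objectives on a compact convex set. The smooth maps $h$ and $c_k$ are unknown, and the initial gap of $h$ and the norms of the $c_k$ are bounded by a sufficiently large constant.

We prove that every such $g$ has a threshold $\epsilon^*(g)$. For a fixed dual accuracy above it, primal stationarity $\epsilon_1$ takes $O(\epsilon_1^{-2})$ first-order queries to $h$ and the $c_k$. For a fixed dual accuracy below it, every randomized algorithm needs $2^{\Omega(\epsilon_1^{-2})}$ queries, in dimension polynomial in $1/\epsilon_1$. The threshold is characterized by a one-sided Danskin formula. It is zero under the PL condition. For linearly coupled problems, it is exactly the Lipschitz distance from the dual regularizer to the concave functions.

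## 1 Introduction

We study stationary points of the minimax problem

$$\min_{x\in\mathbb R^d}\ \max_{y_1,\dots,y_K\in Y}\ f(x,y)\triangleq h(x)+\frac1K\sum_{k=1}^K g(c_k(x),y_k).\tag{1}$$

The primal variable $x$ is shared, and the dual block $y_k$ belongs to the $k$-th worker or data point. The function $g$, called the *dual model*, lists the dual objectives that may occur. The map $c_k$ selects one of them. AUC maximization and fair classification have this form with one block, and with $K$ blocks when each worker keeps its own dual variable.

Our starting point is Smoothed²-DSGDAM (Anonymous, n.d.). That algorithm adds proximal terms to both variables, which makes any smooth objective strongly convex and strongly concave. Its analysis nevertheless needs the PL condition to control the auxiliary variables. Related analyses use concavity (Zhang et al., 2020), the PL condition (Yang et al., 2022), or the Kurdyka-Łojasiewicz (KŁ) condition (Zheng et al., 2023). Each constructs a potential function that decreases along the iterates. Without a dual assumption, exponentially many queries are necessary (Bernasconi et al., 2026). These results leave the intermediate cases open:

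*Which dual objectives allow stationary points to be found efficiently, and to what accuracy? Can this be done when no potential function exists?*

**Table 1:** Guarantees for smooth minimax problems that are nonconvex in $x$. The last two rows concern Eq. (1) with known $g$, fixed $K\ge2$, fixed dual accuracy $\epsilon_2$, and the oracle and bounds of Section 3.

| Work | Dual assumption | Queries |
|---|---|---|
| Zhang et al. (2020) | Concave | Polynomial |
| Yang et al. (2022); Anonymous (n.d.) | PL | Polynomial |
| Zheng et al. (2023) | KŁ | Polynomial |
| Bernasconi et al. (2026) | None, large dual dimension | Exponential |
| Theorem 4.2(a) | Any $g$ with $\epsilon^*(g)<\epsilon_2$ | $O(\epsilon_1^{-2})$ |
| Theorem 4.2(b) | Any $g$ with $\epsilon^*(g)>\epsilon_2$ | $2^{\Omega(\epsilon_1^{-2})}$ |

A classification faces two difficulties.

**Challenge-1: What does the absence of a potential provide?** A lower bound normally designs its own dual objective. Here $g$ is given, and we know only that a certain function does not exist. This must be turned into a finite object from which hard instances can be built.

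**Challenge-2: How can hardness persist up to the threshold?** Near the threshold, the dual tolerance is large and almost every dual point may be acceptable. A construction that loses a constant factor in this tolerance cannot locate the threshold.

Our contributions are as follows.

- **A dichotomy.** For every dual model and every dual accuracy other than $\epsilon^*(g)$, Eq. (1) with $K\ge2$ either has the query complexity of smooth minimization or requires exponentially many queries (Theorem 4.2). The main step shows that a model without a potential can simulate an arbitrary nonconcave scalar variable in each block.

- **Exact thresholds.** The threshold vanishes whenever all dual stationary points are global maximizers. For $g(c,y)=\langle c,y\rangle+\psi(y)$ on a convex body, it equals the Lipschitz distance from $\psi$ to the concave functions (Corollary 4.3). For such problems, replacing $\psi$ by its best concave approximation gives the limiting dual accuracy of all algorithms with polynomially many queries.

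## 2 Related Works

### 2.1 Minimax Optimization under Dual Assumptions

Smoothing for nonconvex minimax problems was developed by Zhang et al. (2020) and Yang et al. (2022). Zheng et al. (2023) smooth both variables, and Anonymous (n.d.) treats the decentralized stochastic setting. Pan & Li (2026) and Zhang et al. (2026) prove lower bounds within the PL and strongly concave classes.

Ostrovskii et al. (2021) replace a nonconcave dual objective by a Taylor approximation on a small domain, and measure stationarity through the max function. Interaction dominance (Grimmer et al., 2023) restricts the primal and dual variables jointly. Such joint conditions are outside our classification.

### 2.2 Hardness of Nonconvex-Nonconcave Optimization

Daskalakis et al. (2021) proved hardness under coupled constraints. For product constraints, Bernasconi & Castiglioni (2026) proved PPAD-hardness. The closest work is Bernasconi et al. (2026), who prove a $2^{d^{\Omega(1)}}$ query bound on $[0,1]^d\times[0,1]^d$ at inverse-polynomial accuracy. These papers construct particular hard objectives, whereas we classify a prescribed dual model. Our primal domain is unbounded, so our theorem does not contain theirs.

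Our proofs use several known ideas:

- the prox-linear method (Lewis & Wright, 2016);
- Perron's method for viscosity solutions (Ishii, 1987);
- hidden paths (Aldous, 1983; Hirsch et al., 1989);
- a Hilbert embedding of the hyperbolic plane (Faraut & Harzallah, 1974).

Hyperbolic volume growth was used for optimization lower bounds by Hamilton & Moitra (2021). The periodic construction in Appendix D was suggested by the varying quadratic penalties of Bernasconi & Castiglioni (2026).

## 3 Method

### 3.1 Problem Setup

All vector norms are Euclidean, and $N_Y(y)$ is the normal cone of $Y$ at $y$.

**Assumption 3.1.** *(Dual model) The set $Y$ is nonempty, compact, convex and finite-dimensional. For some $G\ge1$, the function $g:\mathbb R^p\times Y\to\mathbb R$ has a $G$-Lipschitz gradient and satisfies $\|\nabla_cg\|\le G$.*

**Assumption 3.2.** *(Instance) The gradient of $h:\mathbb R^d\to\mathbb R$ and the Jacobians $J_k$ of $c_k:\mathbb R^d\to\mathbb R^p$ are $L$-Lipschitz. Moreover, $h(0)-\inf h\le\Delta$ and $\sup_x\|c_k(x)\|\le\Delta$.*

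The algorithm knows $g$, $Y$, $L$ and $\Delta$. A *query* at $x$ returns $h(x)$, $\nabla h(x)$, and all $c_k(x)$ and $J_k(x)$. Other computation is free. One query determines $f(x,y)$ and $\nabla f(x,y)$ for every $y$, so our lower bound also applies to the usual first-order oracle.

Define the dual residual and the set of acceptable responses by

$$r(c,y)=\operatorname{dist}\big(\nabla_yg(c,y),N_Y(y)\big),\qquad \Lambda_\epsilon(c)=\{\nabla_cg(c,y):y\in Y,\ r(c,y)\le\epsilon\}.$$

The graph of $\Lambda_\epsilon$ is closed, because $r$ is lower semicontinuous and $Y$ is compact.

### 3.2 Descent on a Danskin Potential

A vector $\xi$ is a *proximal subgradient* of $V$ at $c$, written $\xi\in\partial_PV(c)$, if $V(c)$ is finite and, for some $M$ and all $c'$ near $c$,

$$V(c')\ge V(c)+\langle\xi,c'-c\rangle-M\|c'-c\|^2.$$

**Definition 3.3.** *An $\epsilon$-potential of $g$ is a $G$-Lipschitz function $V:\mathbb R^p\to\mathbb R$ such that $\partial_PV(c)\subseteq\Lambda_\epsilon(c)$ for all $c$. The threshold of $g$ is*

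$$\epsilon^*(g)=\inf\{\epsilon\ge0:\ g\text{ has an }\epsilon\text{-potential}\}.$$

This is a one-sided Danskin formula. Each proximal subgradient must come from a single acceptable dual point. The potential need not be smooth or equal to $\max_yg(c,y)$. For example, $-\|c\|$ is a $0$-potential of $c_1\cos y+c_2\sin y$ on $[-2\pi,2\pi]$ over any bounded range of $c$.

---

**Algorithm 1** Prox-linear descent on a potential

**Input:** an $\epsilon$-potential $V$, an iteration count $T$, and $x_0=0$.

1. For $t=0,\dots,T-1$, query $x_t$ and choose
$$s_t\in\arg\min_s\ \langle\nabla h(x_t),s\rangle+\frac1K\sum_kV\big(c_k(x_t)+J_k(x_t)s\big)+2GL\|s\|^2,$$
together with $y_{t,1},\dots,y_{t,K}\in Y$ such that, for $b_k=c_k(x_t)+J_k(x_t)s_t$,
$$r(b_k,y_{t,k})\le\epsilon,\qquad \nabla h(x_t)+\frac1K\sum_kJ_k(x_t)^\top\nabla_cg(b_k,y_{t,k})+4GLs_t=0.\tag{2}$$
Set $x_{t+1}=x_t+s_t$.
2. Return $(x_{t+1},y_t)$ for an index $t$ minimizing $\|s_t\|$.

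---

Lemma B.1 shows that these choices exist.

## 4 Convergence Analysis

We use separate primal and dual accuracies, following Yang et al. (2022).

**Definition 4.1.** *A point $(x,y)$ is $(\epsilon_1,\epsilon_2)$-stationary if $\|\nabla_xf(x,y)\|\le\epsilon_1$ and $r(c_k(x),y_k)\le\epsilon_2$ for every $k$.*

Such points exist for all $\epsilon_1,\epsilon_2>0$ (Lemma B.2).

**Theorem 4.2.** *Let $g$ satisfy Assumption 3.1, and let $\epsilon_1,\epsilon_2>0$.*

*(a) Suppose $\epsilon_2>\epsilon^*(g)$. For every $K\ge1$ and every instance satisfying Assumption 3.2, Algorithm 1 with a suitable potential finds an $(\epsilon_1,\epsilon_2)$-stationary point using*

$$O\left(\frac{G^2L\Delta}{\epsilon_1^2}+\frac{G\Delta}{\epsilon_2-\epsilon^*(g)}+\Delta^2+1\right)$$

*queries.*

*(b) Suppose $\epsilon_2<\epsilon^*(g)$ and $K\ge2$. There are constants $c_0,C>0$, depending only on $g,Y,G,K,\epsilon_2$, with the following property. If $\Delta\ge C$ and $L/\epsilon_1^2\ge C$, any randomized algorithm that finds an $(\epsilon_1,\epsilon_2)$-stationary point with probability at least $1/2$ on every instance satisfying Assumption 3.2 needs at least*

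$$2^{c_0L/\epsilon_1^2}$$

*queries in the worst case. The hard instances have dimension polynomial in $L/\epsilon_1^2$.*

Let $\operatorname{rad}(Y)$ be the radius of the smallest ball containing $Y$.

**Corollary 4.3.** *Under Assumption 3.1, the threshold in Theorem 4.2 satisfies the following.*

*(a) If $r(c,y)=0$ always implies that $y$ maximizes $g(c,\cdot)$, then $\epsilon^*(g)=0$. This covers concavity and the PL condition $r(c,y)^2\ge2\mu(\max_Yg(c,\cdot)-g(c,y))$.*

*(b) If $\rho\ge0$ and $g(c,\cdot)-\frac\rho2\|\cdot\|^2$ is concave for every $c$, then $\epsilon^*(g)\le\rho\operatorname{rad}(Y)$.*

*(c) If $Y$ has nonempty interior and $g(c,y)=\langle c,y\rangle+\psi(y)$, then*

$$\epsilon^*(g)=\inf\{\operatorname{Lip}_Y(\psi-\psi_0):\ \psi_0\text{ is concave on }Y\}.$$

*For $\psi(y)=\frac\rho2\|y\|^2$ with $\rho\ge0$, this equals $\rho\operatorname{rad}(Y)$.*

**Remark 4.4.** Constant maps $c_k$ recover smooth minimization. The order $\epsilon_1^{-2}$ in Theorem 4.2(a) is therefore optimal (Carmon et al., 2020). No condition number appears because $g$ is known and dual computation is free.

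**Remark 4.5.** The theorem makes no claim at $\epsilon_2=\epsilon^*(g)$, or for a single block below the threshold. The upper bound counts queries. It does not bound communication or the arithmetic needed to construct and use $V$.

## 5 Applications

### 5.1 Weakly Concave Problems

A $\rho$-weakly concave block becomes concave after subtracting $\frac\rho2\|y-y^\circ\|^2$, where $y^\circ$ is the circumcenter of $Y$. This costs $\rho\operatorname{rad}(Y)$ in dual accuracy. By Corollary 4.3(c), with two or more blocks, no algorithm using polynomially many queries can guarantee a smaller fixed dual accuracy. This holds for every convex body $Y$.

### 5.2 Fair Classification

Suppose each worker reweights its $q$ class losses over the probability simplex, with regularizer $\psi$. Absorb the mean loss into $h$ and use coordinates in the affine hull of the simplex. By Corollary 4.3(c), every dual accuracy is attainable with polynomially many queries, for general smooth bounded losses, if and only if $\psi$ is concave. For the sparsity-promoting regularizer $\frac\rho2\|y\|^2$, the threshold is $\rho\sqrt{1-1/q}$.

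## 6 Conclusion

For a known finite-dimensional dual model with at least two blocks, the existence of a Danskin potential decides the query complexity at every dual accuracy except the threshold itself. Concavity and the PL condition are two ways of supplying such a potential. Classifying single-block models remains open.

## References

- D. Aldous. Minimization algorithms and random walk on the $d$-cube. *Ann. Probab.*, 1983.
- Anonymous. Doubly smoothed decentralized stochastic minimax optimization algorithm. Manuscript, n.d.
- M. Bernasconi and M. Castiglioni. The complexity of min-max optimization with product constraints. arXiv:2602.04665, 2026.
- M. Bernasconi, M. Castiglioni, A. Celli, and A. Hollender. Min-max optimization requires exponentially many queries. arXiv:2605.13806, 2026.
- Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
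- F. Clarke, Y. Ledyaev, R. Stern, and P. Wolenski. *Nonsmooth Analysis and Control Theory*. Springer, 1998.
- C. Daskalakis, S. Skoulakis, and M. Zampetakis. The complexity of constrained min-max optimization. *STOC*, 2021.
- J. Faraut and K. Harzallah. Distances hilbertiennes invariantes sur un espace homogène. *Ann. Inst. Fourier*, 1974.
- B. Grimmer, H. Lu, P. Worah, and V. Mirrokni. The landscape of the proximal point method for nonconvex-nonconcave minimax optimization. *Math. Program.*, 2023.
- L. Hamilton and A. Moitra. A no-go theorem for robust acceleration in the hyperbolic plane. *NeurIPS*, 2021.
- M. Hirsch, C. Papadimitriou, and S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*, 1989.
- H. Ishii. Perron's method for Hamilton-Jacobi equations. *Duke Math. J.*, 1987.
- A. Lewis and S. Wright. A proximal method for composite minimization. *Math. Program.*, 2016.
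- D. Ostrovskii, B. Barazandeh, and M. Razaviyayn. Nonconvex-nonconcave min-max optimization with a small maximization domain. Preprint, 2021.
- S. Pan and J. Li. Lower bounds for nonconvex-PŁ minimax optimization. arXiv:2608.26799, 2026.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- J. Yang, A. Orvieto, A. Lucchi, and N. He. Faster single-loop algorithms for minimax optimization without strong concavity. *AISTATS*, 2022.
- J. Zhang, P. Xiao, R. Sun, and Z.-Q. Luo. A single-loop smoothed gradient descent-ascent algorithm for nonconvex-concave min-max problems. *NeurIPS*, 2020.
- S. Zhang, Q. Wu, and J. Yang. Tight lower bounds for stochastic nonconvex-strongly-concave minimax optimization. arXiv:2609.35206, 2026.
- T. Zheng, L. Zhu, A. M.-C. So, J. Blanchet, and J. Li. Universal gradient descent ascent method for nonconvex-nonconcave minimax optimization. *NeurIPS*, 2023.

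## A The Structure of the Proof for Theorem 4.2

Appendix B proves the upper bound. The lower bound has three steps.

1. If no potential exists, there is a finite family of smooth functions whose maximal members have unacceptable gradients (Appendix C).
2. There is a hard function $B(w,v_1,v_2)$ with two scalar maximizing variables (Appendix D). It does not depend on $g$.
3. Additional primal variables select a nearly maximal member of the finite family in each block. At a stationary point, both selections must be undecided. Each undecided selection acts as one of the variables $v_i$ (Appendix E).

Auxiliary notation is local to each appendix.

## B Optimization Errors

**Lemma B.1.** *The choices in Algorithm 1 exist.*

*Proof.* Evaluate $\nabla h,c_k,J_k$ at $x_t$. For $\gamma>0$, minimize the coercive function

$$\langle\nabla h,s\rangle+2GL\|s\|^2+\frac1K\sum_k\Big(V(b_k)+\frac\gamma2\|c_k+J_ks-b_k\|^2\Big)$$

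over $s,b_1,\dots,b_K$. At a minimizer,

$$\xi_k:=\gamma(c_k+J_ks-b_k)\in\partial_PV(b_k)\subseteq\Lambda_\epsilon(b_k),\qquad \nabla h+4GLs+\frac1K\sum_kJ_k^\top\xi_k=0.$$

Since $\|\xi_k\|\le G$, these variables stay bounded as $\gamma\to\infty$. A subsequential limit has $b_k=c_k+J_ks$ and minimizes the subproblem. The closed graph of $\Lambda_\epsilon$ gives Eq. (2). □

*Proof of Theorem 4.2(a).* Take an $\epsilon$-potential $V$ with $\epsilon=(\epsilon^*(g)+\epsilon_2)/2$. Put $F=h+\frac1K\sum_kV\circ c_k$, so that $F(0)-\inf F\le3G\Delta$.

Linearizing $h$ and the $c_k$ at $x$ changes $F(x+s)$ by at most $GL\|s\|^2$. Comparing $s_t$ with $s=0$ gives

$$F(x_{t+1})\le F(x_t)-GL\|s_t\|^2.$$

The returned index therefore has $L\|s_t\|^2\le3\Delta/T$. Since $\|c_k(x_{t+1})-b_k\|\le L\|s_t\|^2/2$, Eq. (2) gives

$$r(c_k(x_{t+1}),y_{t,k})\le\epsilon+\frac{3G\Delta}{2T}.$$

Taylor's formula gives $a\|J_k\|\le2\Delta+La^2/2$ for all $a>0$, so $\|J_k\|\le2\sqrt{L\Delta}$. Using Eq. (2) again,

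$$\|\nabla_xf(x_{t+1},y_t)\|\le6GL\|s_t\|+G\sqrt{L\Delta}\,L\|s_t\|^2\le G\sqrt{\frac{L\Delta}{T}}\left(11+\frac{3\Delta}{\sqrt T}\right).$$

The stated number of queries makes both residuals small enough. □

**Lemma B.2.** *Under Assumptions 3.1 and 3.2, $(\epsilon_1,\epsilon_2)$-stationary points exist for all $\epsilon_1,\epsilon_2>0$.*

*Proof.* The function $f$ is bounded below and has an $L'$-Lipschitz gradient for some $L'$. The function

$$u(x,z)=\max_{y\in Y^K}\big(f(x,y)-L'\|y-z\|^2\big)$$

has a Lipschitz gradient. At the unique maximizer $y$, we have $\nabla_xu=\nabla_xf$ and $\nabla_zu\in\nabla_yf-N_{Y^K}(y)$. It suffices to show $\inf\|\nabla u\|=0$.

On $\mathbb R^d\times Y^K$ we have $u\ge\inf f$. Take a large ball $D$ containing $Y^K$ such that $u<\inf f$ on $\{0\}\times\partial D$. Move $\{0\}\times D$ by the negative gradient flow of $u$. Its boundary never meets $\mathbb R^d\times Y^K$. By homotopy invariance of degree, the moved ball always meets this set. If $\inf\|\nabla u\|>0$, however, the whole ball eventually has $u<\inf f$, a contradiction. □

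## C Potentials and Obstructions

Fix $\epsilon$, write $\Lambda=\Lambda_\epsilon$, and put $U_0(c)=-(G+2)\sqrt{1+\|c\|^2}$.

**Lemma C.1.** *If $g$ has no $\epsilon$-potential, there are smooth functions $U_1,\dots,U_m$, each equal to $U_0-1$ outside a compact set, such that for $0\le i\le m$,*

$$U_i(c)=\max_{0\le j\le m}U_j(c)\quad\Longrightarrow\quad\nabla U_i(c)\notin\Lambda(c).\tag{3}$$

*Proof.* Call a finite family of this form *admissible* if Eq. (3) holds for all $i\ge1$. The family containing only $U_0$ is admissible, and finite unions of admissible families are admissible. Let $V$ be the pointwise supremum of their maxima. It is lower semicontinuous, with values in $\mathbb R\cup\{+\infty\}$.

Choose a closed ball outside which $\|\nabla U_0\|\ge G+1$. If $V>U_0$ on this ball, compactness gives one admissible family whose maximum exceeds $U_0$ there. That family satisfies Eq. (3) for $i=0$ as well, and we are done.

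Otherwise $V$ is finite somewhere. We show that it is then a potential.

Suppose $\xi\in\partial_PV(c)\setminus\Lambda(c)$. There are a quadratic $q$ and a radius $a>0$ such that:

- $q(c)=V(c)$ and $\nabla q(c)=\xi$;
- $q(c')<V(c')$ for $0<\|c'-c\|\le2a$;
- $\nabla q(c')\notin\Lambda(c')$ for $\|c'-c\|\le2a$.

The last property uses the closed graph. By compactness, some admissible family has maximum $U\ge q+2\eta$ on the annulus $a\le\|c'-c\|\le2a$, for some $\eta>0$.

Take a smooth cutoff $\zeta$ with values in $[0,1]$, equal to one on the inner ball and zero outside the outer ball. The function

$$\zeta(q+\eta)+(1-\zeta)(U_0-1)$$

is smaller than $U$ outside the open inner ball. Inside that ball its gradient is $\nabla q$. Adding it to the family therefore preserves admissibility. Its value at $c$ exceeds $V(c)$, a contradiction.

Thus $\partial_PV\subseteq\Lambda$. A proper lower semicontinuous function on $\mathbb R^p$ whose proximal subgradients have norm at most $G$ is finite and $G$-Lipschitz (Clarke et al., 1998, Chapter 1, Theorem 7.3). Hence $V$ is an $\epsilon$-potential, contrary to the hypothesis. □

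*Proof of Corollary 4.3.* **(a)** Let $V(c)=\max_yg(c,y)$ and $\xi\in\partial_PV(\bar c)$. The function

$$F(c,y)=g(c,y)-\langle\xi,c\rangle+G\|c-\bar c\|^2$$

is strongly convex in $c$, and $\bar c$ is the unique minimizer of $\max_yF$. Let $y$ maximize $\min_cF(c,y)$, and let $c$ be the corresponding minimizer. Danskin's theorem gives $r(c,y)=0$. By hypothesis, $(c,y)$ is a saddle point of $F$. Hence $c=\bar c$ and $\xi=\nabla_cg(\bar c,y)\in\Lambda_0(\bar c)$.

**(b)** Apply the proof of (a) to $g-\frac\rho2\|y-y^\circ\|^2$, with $y^\circ$ the circumcenter of $Y$. This leaves $\nabla_cg$ unchanged and changes $r$ by at most $\rho\operatorname{rad}(Y)$.

**(c)** Suppose $\psi_0$ is concave and $\psi-\psi_0$ is $\epsilon$-Lipschitz. The subgradients of

$$V(c)=\max_{y\in Y}\big(\langle c,y\rangle+\psi_0(y)\big)$$

are its maximizers $y$. Each satisfies $g(c,y')-g(c,y)\le\epsilon\|y'-y\|$ for all $y'\in Y$, which implies $r(c,y)\le\epsilon$. Thus $V$ is an $\epsilon$-potential.

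Conversely, let $V$ be an $\epsilon$-potential. Since $Y$ and $\nabla\psi$ are bounded, there is a constant $C$ such that

$$y\in\Lambda_\epsilon(c)\quad\Longrightarrow\quad\langle c,y\rangle\ge\max_{y'\in Y}\langle c,y'\rangle-C.\tag{4}$$

For $v\in\operatorname{int}Y$ and $\tau>0$, let $c_\tau$ minimize $V(c)-\langle v,c\rangle+\tau\|c\|^2$. Then $v-2\tau c_\tau\in\Lambda_\epsilon(c_\tau)$, and Eq. (4) gives $\|c_\tau\|\le C/\operatorname{dist}(v,\partial Y)$.

A subsequential limit $c$ as $\tau\to0$ minimizes $V-\langle v,\cdot\rangle$ and satisfies $v\in\Lambda_\epsilon(c)$. Thus $\|c+\nabla\psi(v)\|\le\epsilon$. The concave function

$$\psi_0(v)=\min_c\big(V(c)-\langle v,c\rangle\big)$$

has supergradient $-c$ at $v$. Therefore $\|\nabla\psi-\nabla\psi_0\|\le\epsilon$ almost everywhere. It follows that $\psi-\psi_0$ is $\epsilon$-Lipschitz on the interior, and $\psi_0$ extends continuously to $Y$.

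Finally, if $\psi=\frac\rho2\|\cdot\|^2$, then $\psi-\psi_0$ is $\rho$-strongly convex. Along the segment from its minimizer to a farthest point of $Y$, its slope reaches at least $\rho\operatorname{rad}(Y)$. Part (b) gives the reverse inequality. □

## D Key Lemmas for the Hard Instance

**Proposition D.1.** *There is an absolute constant $C_0$ such that, for every large integer $n$, there is a distribution over functions $B(w,v)$ on $\mathbb R^{n^{O(1)}}\times\mathbb R^2$ with the following properties.*

*(i) The gradient of $B$ is $C_0n$-Lipschitz, $|\partial_{v_i}B|\le C_0$, and $B(0,0)-\inf_wB(w,0)\le C_0$.*

*(ii) If $|v_i|\ge1$, then $\operatorname{sign}(v_i)\,\partial_{v_i}B<-1$.*

*(iii) Finding a point with*

$$\|\nabla_wB\|\le1,\qquad|\partial_{v_1}B|\le1,\qquad|\partial_{v_2}B|\le1\tag{5}$$

*with probability at least $1/2$ requires $2^{\Omega(n)}$ evaluations of $(B,\nabla B)$.*

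### D.1 A Labeling Problem

Put $N=2^n$. Consider labelings $\ell:\{-N,\dots,N\}^2\to\{\pm1\}^2$ with $\ell_i(\alpha)=\operatorname{sign}(\alpha_i)$ whenever $|\alpha_i|\ge N/2$. A *solution* is a set of grid points of $\ell_\infty$-diameter at most one on which neither $\ell_1$ nor $\ell_2$ is constant.

**Lemma D.2.** *For some distribution over labelings, finding a solution with probability at least $1/2$ takes $\Omega(N^{1/3})$ label queries.*

*Proof.* Let $R=\lfloor(N/2)^{1/3}\rfloor$. Let $W$ be a random walk with independent uniform increments $\pm1/2$, with $W(a)=0$ for $a\le0$. For a grid point, write

$$a=\alpha_1+\alpha_2,\qquad b=\alpha_2-\alpha_1-W(a).$$

Define the strips

$$S_1=\{a\le R^3,\ -10\le b\le30\},\qquad S_2=\{a\le R^3,\ -30\le b\le10\}.$$

Set $\ell_i(\alpha)=-1$ exactly when $\alpha_i\le0$ or $\alpha\in S_i$. Both coordinates on the strips are at most $3R^3/4+15<N/2$, so the boundary condition holds.

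On a solution, $a$ and $b$ vary by at most two. A solution must meet a strip. Otherwise it would lie in $\{0,1\}^2$, which is inside both strips.

A solution also contains a point with $a>R^3$. Suppose not. By symmetry, assume it has a point with $b\ge0$. A point of it with $\ell_1=1$ then has $\alpha_1>0$ and $b>30$. Hence all its points have $\alpha_1\ge0$ and $b>28$. A point of it with $\ell_2=-1$ must then have $\alpha_2\le0$. At that point $b\le-|a|+|a|/2\le0$, a contradiction.

Thus a solution determines $W(R^3)$ up to an absolute constant.

Consider an algorithm making $T<R$ queries, and fix its randomness. Answer its $j$-th query truthfully if $a\le jR^2$, and ignore the strips otherwise. The $j$-th query then depends only on the walk up to time $(j-1)R^2$. A false answer requires at least $R^2$ fresh steps to end in a prescribed interval of bounded length, which has probability $O(1/R)$. The same bound applies to the final estimate of $W(R^3)$. The success probability with true answers is therefore $O((T+1)/R)$. □

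### D.2 Storing a Grid Coordinate

We next store an exponentially precise coordinate in a convex set, using a penalty whose Hessian has norm $O(n)$.

Use the Klein disc model of the hyperbolic plane of curvature $-1$, with coordinates

$$P(u,t)=\left(\tanh(nu),\ \frac{\tanh(nt)}{\cosh(nu)}\right).$$

The metric is $n^2(dt^2+\cosh^2(nt)\,du^2)$. The region $\Omega=\{|u|\le1,\ 0\le t\le3\}$ is a half-ellipse intersected with a strip, so it is geodesically convex. For hyperbolic distance $d_H$, put

$$\varrho(P,P')=\log\cosh d_H(P,P')=\log\frac{1-\langle P,P'\rangle}{\sqrt{(1-\|P\|^2)(1-\|P'\|^2)}}.$$

The Hilbert space map $\phi(P)=(P^{\otimes j}/\sqrt j)_{j\ge1}$ satisfies

$$\|\phi(P)-\phi(P')\|^2=2\varrho(P,P').$$

Thus $\phi$ is 1-Lipschitz for $d_H$. The function $\|\phi\|^2=2\varrho(\cdot,0)$ is 2-Lipschitz and is $O(n)$ on $\Omega$.

**Dimension reduction.** Let $S$ consist of the values of $\phi$ on $\Omega$ and its derivatives there along vectors of hyperbolic length at most one. Since $1-\|P\|^2\ge e^{-O(n)}$, the first two Euclidean derivatives of $\phi$ are bounded by $e^{O(n)}$. Hence $S$ has $\eta$-nets of logarithmic size $O(n+\log(1+1/\eta))$. Its radius is $O(\sqrt n)$. Dudley's inequality bounds the Gaussian complexity of $S\pm S$ by $O(n)$.

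Project the compact set $S$ onto a finite-dimensional subspace with negligible error. A normalized Gaussian matrix with $d'$ rows changes norms on a set by at most a constant times its Gaussian complexity divided by $\sqrt{d'}$, uniformly in expectation (Vershynin, 2018, Theorem 9.1.1). By polarization, some linear map $\Pi$ into dimension $O(n^5)$ preserves all inner products on $S$ up to $1/n$. Put $\tilde\phi=\Pi\phi$.

**The convex set.** Choose unit vectors $\xi_j\in\mathbb R^{O(n)}$, $|j|\le N$, whose pairwise inner products have absolute value at most $0.01$. Random sign vectors suffice.

Choose smooth $[0,1]$-valued functions $\chi$ and $\omega$. Let $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. Let $\omega=1$ on $[-1/2,1/2]$, with support in $(-1,1)$. Set $\omega_j(P)=\chi(t)\omega(Nu-j)$ and

$$\Psi(P)=\Big(u,\ t,\ \tilde\phi/n,\ \|\tilde\phi\|^2/n,\ \sum_j\omega_j\xi_j\Big),\qquad Z=\operatorname{conv}\Psi(\Omega).$$

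The map $\Psi$ is $O(1/n)$-Lipschitz for $d_H$. For its last component, use $N/\cosh n\le2$ and the fact that at most two $\omega_j$ are nonzero at a point.

Write $z=(\bar u,\bar t,z_3,z_4,z_5)=\int\Psi\,d\mu$, with $\mu$ a finitely supported probability measure. Define

$$m_j(z)=\langle\xi_j,z_5\rangle,\qquad \mathcal R(z)=z_4-n\|z_3\|^2=\frac1{2n}\iint\|\tilde\phi(P)-\tilde\phi(P')\|^2\,d\mu\,d\mu.$$

On $Z$, the value, gradient and Hessian of $\mathcal R$ have sizes $O(1)$, $O(\sqrt n)$ and $O(n)$. Moreover, $|m_j-\int\omega_j\,d\mu|\le0.02$. Thus at most four indices have $m_j\ge1/2$, and at most five have $m_j\ge0.4$.

For $O\in\Omega$, let $X_O=-\nabla\varrho(\cdot,O)$, using the hyperbolic gradient.

**Lemma D.3.** *Let $0<\delta<1$ and $n\ge\delta^{-2}$. Suppose $F=(F_u,F_t,0,0,F_5)$ has norm $O(1)$ and*

$$\operatorname{dist}\big(0,\ \delta^{-1}\nabla\mathcal R(z)+F+N_Z(z)\big)\le\delta.$$

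*Then there is $P_0\in\Omega$ such that $\bar u,\bar t,z_5$ are within $O(\sqrt\delta)$ of the corresponding components of $\Psi(P_0)$. For every target $O\in\Omega$,*

$$n\,(F_u\,du+F_t\,dt)(X_O(P_0))\ge-C(\sqrt\delta+\|F_5\|).\tag{6}$$

*The constants depend only on the bound on $\|F\|$.*

*Proof.* The flow of $X_O$ moves points toward $O$ at speed $\tanh d_H\le1$, so it preserves $\Omega$. In a Klein chart centered at $O$, it is $\dot P=-(1-\|P\|^2)P$. Differentiation gives

$$\dot\varrho(P,P')=-\frac{\|P-P'\|^2}{1-\langle P,P'\rangle}\le-\frac12\|P-P'\|^2.$$

Moving $\mu$ by this flow gives a tangent vector $\dot z$ to $Z$ of norm $O(1/n)$. Stationarity and the inner-product estimate for $\Pi$ imply

$$\frac1{2\delta}\iint\|P-P'\|^2\,d\mu\,d\mu\le n\langle F,\dot z\rangle+O(\delta).\tag{7}$$

Let $P_0$ minimize $\int\varrho(P,\cdot)\,d\mu(P)$ over the plane. In the chart centered at $P_0$, optimality says $\int P\,d\mu=0$. In particular, $P_0\in\Omega$. Taking the target $P_0$ in Eq. (7) yields

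$$\int\tanh^2d_H(P,P_0)\,d\mu=O(\delta).$$

Consequently, any function with bounded values and bounded Lipschitz constant has mean within $O(\sqrt\delta)$ of its value at $P_0$.

This applies to $u$, $t$ and the last component of $\Psi$. It also applies to $n\,du(X_O)$ and $n\,dt(X_O)$, because $nu$, $nt$ and $\varrho(\cdot,O)$ have hyperbolic gradients and Hessians of norm at most one. Dropping the nonnegative left side of Eq. (7) proves Eq. (6). □

### D.3 Proof of Proposition D.1

**Construction.** Fix a labeling from Lemma D.2. Let $\vartheta$ be a smooth step, zero below $1/2$ and one above $3/4$. For $z^1,z^2\in Z$, put

$$\bar\ell=\sum_\alpha\vartheta(m_{\alpha_1}(z^1))\,\vartheta(m_{\alpha_2}(z^2))\,\ell(\alpha).$$

Call $\alpha$ *active* if $m_{\alpha_i}(z^i)>1/2$ for both $i$. We have $|\bar\ell_i|\le16$, and the first two derivatives of $\bar\ell$ are bounded by absolute constants.

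Introduce a clock $\theta\in\mathbb R$ and smooth functions $a,\tau,s$ of period five. They change monotonically over five unit intervals:

| Phase | $a$ | $\tau$ | $s$ |
|---|---|---|---|
| 1 | $0\to1$ | $-1$ | $0$ |
| 2 | $1$ | $-1\to3$ | $0$ |
| 3 | $1$ | $3$ | $0\to3$ |
| 4 | $1\to0$ | $3$ | $3$ |
| 5 | $0$ | $3\to-1$ | $3\to0$ |

We will choose small absolute constants $\nu$ and then $\delta$. Let $\pi(\theta)=\nu\exp(-768)|a'(\theta)|$ in phase 4 and $\pi(\theta)=0$ otherwise. Its mean is $\bar\pi=\nu\exp(-768)/5$. Let $H$ be periodic with $H'=\pi-\bar\pi$.

For $v\in[-2,2]^2$, put $e=v-(\bar u_1,\bar u_2)-s\bar\ell$ and $\tau_+=\max(\tau,0)$. On $\mathcal W=\mathbb R\times Z^2$, define

$$E=\nu a\exp(-256s)\|e\|^2+\sum_{i=1}^2\Big(\delta^{-1}\mathcal R(z^i)+\frac{\bar t_i^2}2-\tau\bar t_i+\frac{\tau_+^2}2\Big)+H(\theta).$$

For fixed $\nu,\delta$, this function is bounded, has gradient norm $O(\sqrt n)$, and has an $O(n)$-Lipschitz gradient. Choose $\gamma=\Theta(n)$ at least twice that Lipschitz constant, and set

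$$\tilde E(w,v)=\min_{w'\in\mathcal W}\Big(E(w',v)+\frac\gamma2\|w'-w\|^2\Big).$$

By strong convexity, the minimizer $w^*$ is unique and $O(1)$-Lipschitz in $(w,v)$. Moreover,

$$\nabla_w\tilde E=\gamma(w-w^*)\in\nabla_wE(w^*,v)+N_{\mathcal W}(w^*),\qquad\nabla_v\tilde E=\nabla_vE(w^*,v).\tag{8}$$

Let $\operatorname{sat}:\mathbb R\to[-2,2]$ be smooth, 1-Lipschitz, equal to the identity on $[-1,1]$, and constant on each side outside a bounded interval. Let $\Gamma$ be smooth and even, zero on $[-3/4,3/4]$, and nondecreasing on $[0,\infty)$. On $[1,\infty)$, give $\Gamma$ an absolute constant slope exceeding $1+\sup|\partial_{v_i}E|$. Define

$$B(w,v)=\delta^{-1}\Big(\tilde E\big(w,\operatorname{sat}(v_1),\operatorname{sat}(v_2)\big)-\Gamma(v_1)-\Gamma(v_2)\Big).$$

After translating $w$ so that $0\in\mathcal W$, properties (i) and (ii) follow.

**Each evaluation reads at most 25 labels.** We have $w^*=\operatorname{Proj}_{\mathcal W}(w-\nabla_wE(w^*,\operatorname{sat}v)/\gamma)$. Thus, for every labeling, $w^*$ is within $O(n^{-1/2})<0.1$ of $\operatorname{Proj}_{\mathcal W}w$. On that neighborhood, $E$ involves only indices with $m_j\ge0.4$ at the projected point. These give at most 25 labels. They determine $w^*$, $B$ and $\nabla B$.

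**A point satisfying Eq. (5) gives a solution.** Evaluate all variables at its minimizer $w^*$, and suppose the active set is not a solution. In the following estimates, implicit constants do not depend on $\nu,\delta,n$.

By (ii), $|v_i|<1$. By Eq. (8), $|\partial_\theta E|\le\delta$, and Lemma D.3 applies to each $z^i$ with

$$F_u=-2\nu a\exp(-256s)e_i,\qquad F_t=\bar t_i-\tau,\qquad\|F_5\|=O(\nu as).$$

Let $(u_i,t_i)$ be the coordinates of its point $P_0$. For small $\delta$, we have $|m_j(z^i)-\omega_j(P_0)|\le0.03$. Every active $\alpha$ therefore satisfies $|Nu_i-\alpha_i|<1$. In particular, the active set has diameter at most one.

Use the target $P(u_i,\tau_+)$ in Eq. (6). It gives

$$(\bar t_i-\tau)\tanh\big(n(t_i-\tau_+)\big)\le O(\sqrt\delta+\nu as).$$

Since $x\tanh(nx)\ge|x|-1/n$ and $t_i\ge0$, it follows that

$$|t_i-\tau_+|=O(\sqrt\delta+\nu as).\tag{9}$$

Choose $\nu$ small enough that, for small $\delta$, this implies $t_i\ge2$ whenever $\tau=3$. We now bound $\partial_\theta(E-H)$ in each phase.

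*Phase 1.* For the target $P(v_i,0)$, the function $\varrho$ equals $\log\cosh(nt)+\log\cosh(n(u-v_i))$. Since $F_t\ge1$, Eq. (6) gives

$$\tanh(nt_i)+\frac{2\nu a|e_i|}{\cosh^2(nt_i)}=O(\sqrt\delta).$$

The first term forces $\cosh^2(nt_i)\le2$. Hence $\nu a\|e\|=O(\sqrt\delta)$. A nonnegative function with bounded second derivative satisfies $|a'|=O(\sqrt a)$. Since $e$ is bounded,

$$\partial_\theta(E-H)=\nu a'\|e\|^2=O(\delta^{1/4}).$$

*Phases 2 and 5.* Here $as=0$. By Eq. (9),

$$\partial_\theta(E-H)=\tau'\sum_i(\tau_+-\bar t_i)=O(\sqrt\delta).$$

*Phase 3.* Coordinate $i$ contributes

$$\nu s'\exp(-256s)\big(-256e_i^2-2e_i\bar\ell_i\big).$$

If $|\partial_{v_i}E|\le\delta$, this is at most $O(\delta)$. Otherwise Eq. (5) forces $|v_i|>3/4$, with $v_i$ and $e_i$ of the same sign. By symmetry, take both positive.

If $\bar\ell_i\ge0$, the contribution is nonpositive. If $\bar\ell_i<0$, some active point has $\alpha_i<N/2$. Then $\bar u_i\le5/8$, so $e_i\ge1/8$ and

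$$2e_i|\bar\ell_i|\le32e_i\le256e_i^2.$$

The contribution is again nonpositive.

*Phase 4.* Since $t_1,t_2\ge2$, a grid point nearest to $(Nu_1,Nu_2)$ has weight one in $\bar\ell$. The active set is not a solution, so some $\ell_i$ is constant on it. Thus $|\bar\ell_i|\ge1$ and $|e_i|\ge3-2=1$. This gives $\partial_\theta(E-H)\le-\pi(\theta)$.

In every phase, therefore,

$$\partial_\theta E\le-\bar\pi+O(\delta^{1/4})<-\delta$$

when $\delta$ is small enough. This is a contradiction, so the active set is a solution. It can be computed with at most 25 further label queries. Lemma D.2 proves (iii). □

## E Proof of Theorem 4.2(b)

Since $\epsilon_2<\epsilon^*(g)$, Lemma C.1 gives $U_0,\dots,U_m$ for $\Lambda=\Lambda_{\epsilon_2}$. We may assume $m\ge1$ by appending $U_0-1$. All constants below are independent of $n$.

### E.1 Construction

Choose a closed ball outside which $U_i=U_0-1$ for $i\ge1$ and $\|\nabla U_0\|\ge G+1$. Let $\pi:\mathbb R^p\to\mathbb R^p$ be smooth, bounded and 1-Lipschitz, with bounded second derivatives, and equal to the identity on this ball. There is $\eta\in(0,1)$ such that

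$$U_i(a)\ge\max_jU_j(a)-\eta,\quad \xi\in\Lambda(\pi(a))\quad\Longrightarrow\quad\|\nabla U_i(a)-D\pi(a)^\top\xi\|\ge\eta.\tag{10}$$

Inside the ball, this follows from Eq. (3), compactness and the closed graph. Outside it, only $i=0$ qualifies, and $\|\xi\|\le G$.

**Switches.** Set $\delta_m=\eta/7$ and $\delta_{j-1}=\delta_j/14$. Let $\mathcal A$ be a smooth even convex function equal to $|x|$ for $|x|\ge1$. Define the smoothed minimum

$$\mathfrak m_j(\mathsf p,\mathsf q)=\frac{\mathsf p+\mathsf q}2-\frac{\delta_j}2\mathcal A\Big(\frac{\mathsf q-\mathsf p}{\delta_j}\Big).$$

It is nondecreasing in both arguments and lies between $\min(\mathsf p,\mathsf q)-\delta_j$ and $\min(\mathsf p,\mathsf q)$. It equals the minimum when $|\mathsf p-\mathsf q|\ge\delta_j$.

Let $\zeta$ be a smooth nondecreasing step, zero below 3 and one above 4. Put

$$S_j(\mathsf p,\mathsf q,\lambda)=\mathfrak m_j+\zeta(\lambda)(\mathsf q-\mathfrak m_j)+\zeta(-\lambda)(\mathsf p-\mathfrak m_j).$$

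This switch returns $\mathsf p$ for $\lambda\le-4$, the smoothed minimum for $|\lambda|\le3$, and $\mathsf q$ for $\lambda\ge4$. It is nondecreasing in $\mathsf p,\mathsf q$, and

$$\lambda\,\partial_\lambda S_j\ge0,\qquad \operatorname{sign}(\mathsf q-\mathsf p)\,\partial_\lambda S_j\ge0\ \text{ if }|\mathsf q-\mathsf p|\ge\delta_j.\tag{11}$$

For $a\in\mathbb R^p$ and $\lambda\in\mathbb R^m$, define

$$M_0=U_0(a),\qquad M_j=S_j(M_{j-1},U_j(a),\lambda_j).$$

Let $\tilde U_j$ be a log-sum-exp approximation of $\max_{i<j}U_i$ with error at most $\delta_j/2$. Set $\sigma_j(a)=(U_j(a)-\tilde U_j(a))/\delta_j$.

**The simulated variable.** Choose a smooth $[0,1]$-valued function $\chi$, equal to one on $[-2,2]$ and zero outside $(-3,3)$. Choose a smooth function $\varphi$, equal to the identity on $[-3,3]$ and zero outside $(-4,4)$. Put

$$v(a,\lambda)=\sum_{j=1}^m\chi(\sigma_j(a))\,\varphi(\lambda_j).$$

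**The switch penalty.** Let $A=1+C_0\sup|\varphi'|$. Choose smooth functions as follows.

- The function $b_0$ is even. Its derivative is zero on $[0,2]$, nonpositive on $[2,3]$, equal to $-A$ on $[3,4]$, and equal to one on $[5,\infty)$.
- The function $b_1$ is odd and nondecreasing. It has slope one on $[-5,5]$ and is constant on $[6,\infty)$.
- The function $\tau$ is odd and nondecreasing. It vanishes on $[-3,3]$ and equals $1+\sup|b_0'|$ on $[4,\infty)$.

Then $b(\lambda,\sigma)=b_0(\lambda)-\tau(\sigma)b_1(\lambda)$ satisfies

$$\begin{aligned}
\partial_\lambda b&\le-A&&\text{if }3\le\lambda\le4,\ \sigma\ge-3,\\
\partial_\lambda b&\le-1&&\text{if }\lambda\le4,\ \sigma\ge4,\\
\partial_\lambda b&\ge0&&\text{if }-3\le\lambda\le2,\ |\sigma|\le3.
\end{aligned}\tag{12}$$

The reflected inequalities follow from $b(-\lambda,-\sigma)=b(\lambda,\sigma)$.

**The instance.** Draw $B$ from Proposition D.1. For $x=(w,a^1,\lambda^1,a^2,\lambda^2)$, write $v_k=v(a^k,\lambda^k)$ and define

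$$Kh(x)=-\sum_{k=1}^2M_m(a^k,\lambda^k)+\beta\Big[B(w,v_1,v_2)+\sum_{k=1}^2\sum_{j=1}^mb\big(\lambda_j^k,\sigma_j(a^k)\big)\Big].$$

Set $c_k(x)=\pi(a^k)$ for $k=1,2$, and $c_k=0$ otherwise. The gradient of the bracket in $a^k$ is bounded independently of $n$. Choose $0<\beta\le\eta/4$ so that $\beta$ times this bound is at most $\eta/2$.

The differences $U_i-U_0$ are bounded, and each $U_i$ has bounded first and second derivatives. It follows that $M_m$, $v$ and the penalties have bounded first and second derivatives. Thus $\nabla h$ and the Jacobians of the $c_k$ are $O(n)$-Lipschitz.

Also, $M_m\le\max_iU_i$ is bounded above, $b$ is bounded below, and $v$ is bounded. Hence $h(0)-\inf h=O(1)$ and $\|c_k\|=O(1)$.

### E.2 Stationary Points

**Lemma E.1.** *Put $\epsilon_0=\beta/(3mK)$. At every $(\epsilon_0,\epsilon_2)$-stationary point of this instance, $(w,v_1,v_2)$ satisfies Eq. (5).*

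*Proof.* Stationarity in $w$ gives $\|\nabla_wB\|\le1$. Fix $k\in\{1,2\}$, suppress its index, and write $D=\partial_{v_k}B$. Stationarity in $\lambda_j$ gives

$$\Big|-\beta^{-1}\partial_{\lambda_j}M_m+\partial_\lambda b(\lambda_j,\sigma_j)+\chi(\sigma_j)\varphi'(\lambda_j)D\Big|\le\frac1{3m}.\tag{13}$$

By the chain rule, $\partial_{\lambda_j}M_m$ is a nonnegative multiple of $\partial_\lambda S_j$.

*Step 1: the switches return a nearly maximal value.* We show by induction that

$$0\le\max_{i\le j}U_i-M_j\le7\delta_j.\tag{14}$$

This is clear for $j=0$. If it holds for $j-1$, then $|M_{j-1}-\tilde U_j|\le\delta_j$, so

$$\Big|\frac{U_j-M_{j-1}}{\delta_j}-\sigma_j\Big|\le1.\tag{15}$$

Suppose $\sigma_j\ge4$. Then $\chi(\sigma_j)=0$, and $\partial_\lambda S_j\ge0$ by Eq. (11). Equations (12) and (13) force $\lambda_j>4$. Thus $M_j=U_j=\max(M_{j-1},U_j)$. The case $\sigma_j\le-4$ is symmetric.

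If $|\sigma_j|<4$, the two inputs differ by at most $5\delta_j$. Hence $M_j\ge\max(M_{j-1},U_j)-6\delta_j$. Since $7\delta_{j-1}\le\delta_j$ and a switch never exceeds its larger input, Eq. (14) follows in all cases.

*Step 2: some switch is undecided.* Call switch $j$ *undecided* if

$$|\lambda_j|<3\quad\text{and}\quad|U_j-M_{j-1}|<\delta_j.$$

Every other switch returns one of its inputs, with derivative one in that input and zero in the other. This is immediate if $|\lambda_j|\ge4$, or if $|\lambda_j|<3$ and the inputs differ by at least $\delta_j$.

If $3\le\lambda_j\le4$, Eqs. (11)–(13) and the choice of $A$ force $\sigma_j<-3$. By Eq. (15), the smoothed minimum then equals $U_j$ locally, and so does the switch. The case $-4\le\lambda_j\le-3$ is symmetric.

Suppose no switch is undecided. Then $M_m=U_i$ and $\nabla_aM_m=\nabla U_i$ for some $i$. By Eq. (14), $U_i\ge\max_jU_j-\eta$. Dual stationarity gives

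$$\xi=\nabla_cg(\pi(a),y_k)\in\Lambda(\pi(a)).$$

Equation (10) now implies

$$K\|\nabla_af\|\ge\|D\pi(a)^\top\xi-\nabla U_i(a)\|-\eta/2\ge\eta/2>K\epsilon_0.$$

This contradicts primal stationarity. Hence some switch $j_0$ is undecided. By Eq. (15), $\chi(\sigma_{j_0})=1$.

*Step 3: an undecided switch forces $|D|\le1$.* Suppose $D>1$. A switch contributing a nonzero term to $v$ has $|\sigma_j|<3$ and $|\lambda_j|<4$. The argument in Step 2 then gives $|\lambda_j|<3$. Thus $\partial_{\lambda_j}M_m=0$, $\varphi(\lambda_j)=\lambda_j$ and $\varphi'(\lambda_j)=1$. These facts also hold for $j_0$.

For any of these switches, Eqs. (12) and (13) give

$$\lambda_j\le2\quad\Longrightarrow\quad\chi(\sigma_j)\le\frac1{3m}.$$

Each switch therefore contributes at least $-1/m$ to $v$, and switch $j_0$ contributes more than two. Hence $v>1$. Proposition D.1(ii) gives $D<-1$, a contradiction.

The case $D<-1$ is symmetric. Thus $|\partial_{v_k}B|\le1$ for both blocks. □

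### E.3 Rescaling

Replace $h(x)$ and $c_k(x)$ by $h(\epsilon_1x/\epsilon_0)$ and $c_k(\epsilon_1x/\epsilon_0)$. The initial gap and the bounds on the $c_k$ are unchanged. The smoothness constants become $O(n\epsilon_1^2)$.

Take $n=\lfloor c'L/\epsilon_1^2\rfloor$ with a sufficiently small constant $c'>0$. For sufficiently large $\Delta$ and $L/\epsilon_1^2$, Assumption 3.2 holds and Proposition D.1 applies. The dimension is $n^{O(1)}+2p+2m$.

Each query to this instance can be answered with one evaluation of $(B,\nabla B)$. By Lemma E.1, every $(\epsilon_1,\epsilon_2)$-stationary point yields a point satisfying Eq. (5). Proposition D.1(iii) therefore requires $2^{\Omega(n)}\ge2^{c_0L/\epsilon_1^2}$ queries. □
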